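# On the Recovery of Distribution Robustness from Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial robustness is measured on the training distribution, whereas distribution robustness seems to require group labels or shifted test data. We show that the first determines the second in the Gaussian model of spurious correlation studied by Wang, Pan and Wang. The accuracy of a linear classifier under attack, as a function of the budget, determines its balanced and worst-group accuracy. For the Bayes-optimal linear classifier, it also determines the number of attributes and every correlation strength and feature separability. With $n$ samples and $k$ independent spurious attributes of a common known rational strength, the minimax error for either accuracy is of exact order $n^{-1/(2k+4)}$. For unknown strengths in any fixed finite set it is $n^{-\Theta(1/k)}$, although there are $2^k$ hidden groups. For strengths in an interval the exponent remains inverse polynomial in $k$. Even slight dependence between attributes makes it exponentially small.

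## 1 Introduction

A reliable classifier should withstand small input perturbations, and it should remain accurate when the proportions of subgroups change. The first property can be audited by attacking held-out data. The second is harder to audit, because the attributes that define the subgroups are usually not annotated.

Moayeri et al. [2] found that improving the first property can damage the second. Wang, Pan and Wang [1] refined this tradeoff in a Gaussian model, where its direction depends on the correlation strengths $\zeta_j$ and the feature separabilities $m_j$. They list the difficulty of measuring separability as a limitation.

Their analysis computes accuracy under attack from these parameters. We ask the inverse question: **can the parameters, and hence the distribution robustness, be recovered from accuracy under attack alone?**

For a linear classifier, accuracy under attack is the survival function of the normalized margin. With $k$ spurious attributes, the margin is a mixture of $2^k$ Gaussians. General mixture theory recovers its mixing distribution at rate $n^{-1/2^{k+2}}$ [7]. Independence of the attributes allows an exponentially better exponent, with no assumption that the groups are separated or the parameters generic.

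- We prove that the robustness curve determines balanced and worst-group accuracy, and we give a formula for every feature separability.
- We find the exact minimax rate for a common known strength, and the order of the exponent for unknown strengths in a finite set. We also give polynomial bounds for strengths in an interval.
- We show that the slow rates for balanced accuracy come from faintly used attributes, and that independence cannot be dropped.

## 2 Related Work

**Spurious correlation and adversarial robustness.** The data model and the stationarity condition for its optimal linear classifier come from Wang and Wang [3], and [1] extends them to perturbed data. Robustness curves were introduced by Göpfert et al. [4]. Nanda et al. [5] compare distances to the boundary across known groups, and Sohoni et al. [6] infer hidden groups by clustering features. We observe one scalar per example and never assign examples to groups.

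**Mixtures and moments.** Wu and Yang [7] and Heinrich and Kahn [8] give optimal rates for unstructured finite mixtures. We follow their general approach of moment comparison and moment-matching lower bounds, and Lemma 8 is a version of the sign-change argument in [7]. Gordon et al. [9] remove a similar exponential dependence for products of binary experts. Their result is generic local identifiability from exact statistics. A minimax rate requires a global, quantitative inverse.

**Poles of $\tanh$.** Identifying parameters from progressions of poles goes back to Fefferman [10]; see also Grohs and Trödler [11]. Theorem 2 uses this idea. Theorem 4 combines it with annihilating polynomials, as in Turán's power sum method [12]. The new difficulty is that every attribute has infinitely many poles, which may collide or lie at arbitrarily different scales.

## 3 Distribution Robustness from the Robustness Curve

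### 3.1 Overview

We first invert the population curve, then make the inversion stable and derive statistical rates. Proofs are in the appendix.

### 3.2 Data Modeling

We use the model of [1]. There is an invariant attribute, indexed by $1$, and there are $k=N-1$ spurious attributes, indexed by $j=2,\dots,N$. Let $a_j\in\{\pm1\}$ record whether attribute $j$ agrees with the label $y$. The $a_j$ are independent, with
$$\mathbb P(a_j=1)=\zeta_j\in[\tfrac12,1),\qquad h_j=\tfrac12\log\frac{\zeta_j}{1-\zeta_j}.$$
Group $\mathbf a$ has probability $r_{\mathbf a}$. In this group the features satisfy
$$y\mathbf z\sim\mathcal N(\boldsymbol\mu_{\mathbf a},\Sigma),\qquad \boldsymbol\mu_{\mathbf a}=[\boldsymbol\mu_1,a_2\boldsymbol\mu_2,\dots,a_N\boldsymbol\mu_N],\qquad \Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)\succ0.$$
The separability of feature $j$ is $m_j=\boldsymbol\mu_j^T\Sigma_j^{-1}\boldsymbol\mu_j$.

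Fix a classifier $\operatorname{sign}(\mathbf w^T\mathbf z)$ and any attack norm, with dual norm $\|\cdot\|_*$. The *signed radius* $R=y\mathbf w^T\mathbf z/\|\mathbf w\|_*$ is the distance to the decision boundary, counted as negative for misclassified examples. The *robustness curve* is $\mathrm{Rob}(\epsilon)=\mathbb P(R>\epsilon)$. It is the accuracy in [1, Lemma 4] when the attack is built from $\mathbf w$ itself. Projecting the features onto $\mathbf w$ gives the following.

**Lemma 1 (Law of the radius) [1, 3].** *Put $x_j=\mathbf w_j^T\boldsymbol\mu_j/\|\mathbf w\|_*$ and $\sigma=\sqrt{\mathbf w^T\Sigma\mathbf w}/\|\mathbf w\|_*$. For an independent standard normal $W$,*
$$R=x_1+\sum_{j\ge2}x_ja_j+\sigma W,\qquad Acc_{\mathbf a}=\Phi\Big(\frac{x_1+\sum_{j\ge2}x_ja_j}{\sigma}\Big).\tag{1}$$

We measure distribution robustness by $\mathrm{Bal}=2^{-k}\sum_{\mathbf a}Acc_{\mathbf a}$ and $\mathrm{Worst}=\min_{\mathbf a}Acc_{\mathbf a}$.

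### 3.3 Identification

**Theorem 2 (The curve determines distribution robustness).** *The restriction of $\mathrm{Rob}$ to any open interval of budgets determines $x_1$, $\sigma$ and the multiset*
$$\{(|x_j|,\ \operatorname{sign}(x_j)h_j):\ j\ge2,\ x_j\neq0\}.$$
*It therefore determines $\mathrm{Bal}$ and $\mathrm{Worst}$. No knowledge of $N$, $\Sigma$ or the attack norm is needed.*

The theorem applies to every linear classifier, including adversarially trained ones and the two-stage proxy of [1]. The exclusion of $\zeta_j=1$ is necessary, since such an attribute is indistinguishable from the invariant one.

For the clean optimal classifier, the curve also reveals the separabilities.

**Theorem 3 (Feature separability).** *Suppose that all $m_j>0$, that $\zeta_j\in(\frac12,1)$ for $j\ge2$, and that $\mathbf w$ maximizes clean training accuracy. Then all $x_j>0$. Put $\bar x_j=x_j/\sigma$, $a_1=1$, and*
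$$\gamma_{\mathbf a}=r_{\mathbf a}\exp\Big(-\tfrac12\big(\textstyle\sum_{j\ge1}\bar x_ja_j\big)^2\Big),\qquad c_j=\frac{\sum_{\mathbf a}\gamma_{\mathbf a}a_j}{\sum_{\mathbf a}\gamma_{\mathbf a}},\qquad \lambda=\sum_{j\ge1}c_j\bar x_j.$$
*Then all $c_j>0$, and*
$$m_j=\lambda\bar x_j/c_j.\tag{2}$$
*Thus the curve determines $N$, $m_1$ and all pairs $(m_j,\zeta_j)$, up to their order.*

**Implication.** For scalar features and $\Sigma=I$, one clean robustness curve determines the training distribution up to permuting and reflecting coordinates. It therefore fixes, before any retraining, the accuracy gaps studied in [1] under both $\ell_2$ and $\ell_\infty$ perturbations.

### 3.4 Recovery from Finitely Many Samples

We now observe the signed radii of $n$ independent held-out examples from the training distribution. Changing the signs of both $x_j$ and $h_j$ affects neither the law of $R$ nor the two targets. We may therefore take $x_j\ge0$ for $j\ge2$ and allow negative $h_j$.

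Fix $k\ge1$, $B\ge2$ and a set $\mathcal H$. Let $\Theta(\mathcal H)$ consist of the parameters with
$$\sigma>0,\qquad |x_1|\le B\sigma,\qquad 0\le x_j\le B\sigma,\quad h_j\in\mathcal H\quad(j\ge2).$$
We consider three cases. Throughout, $A$ denotes a constant depending only on $\mathcal H$. The positive constants $c,C$ may also depend on $k$ and $B$, but not on the feature dimension or covariance.

| Case | Correlation strengths | $J$ | $M$ |
|---|---|---|---|
| (a) | $\mathcal H=\{h\}$, with $\zeta\in(\frac12,1)$ rational | $k+2$ | $k+2$ |
| (b) | $\mathcal H$ finite, containing a positive number | $k+2$ | $\lceil Ak\rceil$ |
| (c) | $\mathcal H=[-H,H]$, $H>0$ | $2k+2$ | $\lceil Ak^2\log^2(2k)\rceil$ |

Case (b) covers, for example, unknown strengths that are whole percentages.

Let $\beta_s=(\log\cosh)^{(s)}$. For $s\ge3$, the $s$-th cumulant of $R$ is $\kappa_s=\sum_{j\ge2}\beta_s(h_j)x_j^s$. Call two lists of pairs $(x,h)$ *$\delta$-close* if, after appending entries with $x=0$, they can be matched so that
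$$|x-\tilde x|\le\delta,\qquad \min(x,\tilde x)\,|h-\tilde h|\le\delta.$$

**Theorem 4 (Cumulant comparison).** *In each case, any two lists in $([0,1]\times\mathcal H)^k$ are $C\Delta^{1/M}$-close, where $\Delta=\max_{3\le s\le M}|\kappa_s-\tilde\kappa_s|$.*

**Theorem 5 (Minimax rates).** *Let $T$ be $\mathrm{Bal}$ or $\mathrm{Worst}$. In each case,*
$$c\,n^{-1/(2J)}\ \le\ \inf_{\hat T}\sup_{\Theta(\mathcal H)}\mathbb E|\hat T-T|\ \le\ C\,n^{-1/(2M)}.$$
*The lower bound holds even when the classifier is known to be the Bayes-optimal linear classifier.*

The rate is thus exactly $n^{-1/(2k+4)}$ in case (a), and $n^{-\Theta(1/k)}$ in case (b). The last two results explain where the difficulty lies.

**Proposition 6 (No faint attributes).** *If case (c) is restricted to $x_j\ge\sigma/B$ for all $j\ge2$, then $\mathrm{Bal}$ can be estimated with expected error at most $Cn^{-1/2}$. The attributes may have equal or arbitrarily close parameters.*

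**Proposition 7 (Dependent attributes).** *Suppose that the group proportions $(r_{\mathbf a})$ may range over a neighborhood, however small, of a product law with full support. Then the minimax error for either target is at least $c\,n^{-1/2^{k+1}}$, where $c$ also depends on the neighborhood.*

## 4 Example

Suppose that a Bayes-optimal linear classifier has the curve
$$\mathrm{Rob}(\epsilon)=0.95\,\Phi(2-\epsilon)+0.05\,\Phi(-\epsilon).$$
Its clean accuracy is $95.3\%$. Theorem 2 gives one spurious attribute, with $\zeta=0.95$ and $x_1=x_2=\sigma=1$. The balanced accuracy is therefore $73.9\%$, and the worst-group accuracy is $50\%$.

Theorem 3 gives $c_2=\tanh(\frac12\log19-1)\approx0.44$, so $m_1\approx1.44$ and $m_2\approx3.27$. The curve alone places the data in the regime of severe correlation and $m_2>m_1$, where [1] reports that perturbations can reduce distribution robustness.

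## 5 Discussion

In this model, the robustness curve contains all the information needed to evaluate distribution robustness. Under independence, the exponent of the sample size needed to extract it is governed by the number of attributes. Under dependence, it grows at least as fast as the number of groups.

**Broader Impact.** The results suggest that attack radii could help audit hidden groups. The lower bounds also warn that such an audit can require very large samples.

**Limitations.** We treat linear classifiers and Gaussian noise, and we report no experiments. The estimator is not claimed to be computationally efficient. The lower bounds concern procedures that see only the radii. We do not determine the constant in the exponent in case (b), and a gap of order $k\log^2k$ remains in case (c).

## A Appendix

### A.1 Proof of Theorem 2

The curve is real analytic, so its restriction to an interval determines the law of $R$. After the sign change of Section 3.4, it determines the entire function
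$$\mathbb Ee^{vR}=e^{x_1v+\sigma^2v^2/2}\prod_{j\ge2:\,x_j>0}\frac{\cosh(h_j+x_jv)}{\cosh h_j}.$$
The zeros are $(-h_j+i\pi l/2)/x_j$, for odd integers $l$. A zero with smallest positive imaginary part has $l=1$. Its imaginary part gives some $x_j$, and its real part then gives $h_j$. Divide by the corresponding factor and repeat. When no zeros remain, the quotient gives $x_1$ and $\sigma$.

Equation (1) now gives both targets, which are unaffected by attributes with $x_j=0$. ∎

### A.2 Proof of Theorem 3

Normalize $\mathbf w^T\Sigma\mathbf w=1$. Then $\bar x_j=\mathbf w_j^T\boldsymbol\mu_j$, and the accuracy is $\sum_{\mathbf a}r_{\mathbf a}\Phi(\mathbf w^T\boldsymbol\mu_{\mathbf a})$. As in [3], the Lagrange condition is
$$c_j\boldsymbol\mu_j=\lambda'\Sigma_j\mathbf w_j\qquad(1\le j\le N).$$
Multiplying by $\mathbf w_j^T$ and summing gives $\lambda'=\lambda$. Multiplying instead by $\boldsymbol\mu_j^T\Sigma_j^{-1}$ gives $c_jm_j=\lambda\bar x_j$.

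If $\bar x_j<0$, negating $\mathbf w_j$ preserves the normalization and strictly increases accuracy, because $a_j$ is independent of the other attributes and favors $+1$. Hence all $\bar x_j\ge0$. Since $c_1=1$, we get $\lambda>0$ and $\bar x_1>0$.

If $\bar x_j=0$ for some $j\ge2$, then $c_j=2\zeta_j-1>0$, contradicting $c_jm_j=\lambda\bar x_j$. So all $\bar x_j$ and $c_j$ are positive, and (2) holds. Theorem 2 gives the last assertion. ∎

### A.3 Proof of Theorem 4, cases (a) and (b)

Write $p_s(x)=\sum_jx_j^s$.

**Lemma 8 (Power sums).** *For sorted $x,\tilde x\in[0,1]^k$ and an integer $b\ge1$,*
$$\max_j|x_j-\tilde x_j|^{b+k-1}\le C_{b,k}\max_{b\le s<b+k}|p_s(x)-p_s(\tilde x)|.$$

*Proof.* Let $F(t)=\#\{x_j>t\}-\#\{\tilde x_j>t\}$. Then $p_s(x)-p_s(\tilde x)=s\int_0^1t^{s-1}F$.

The function $F$ is a sum of signed indicators of the intervals between $x_j$ and $\tilde x_j$. Intervals of opposite signs are disjoint and ordered by $j$. Thus $|F|\ge1$ on each interval, and $F$ changes sign at most $k-1$ times.

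Let $P$ be the monic polynomial with one root at each sign change. Its coefficients are bounded, so
$$\int_0^1|t^{b-1}PF|=\Big|\int_0^1t^{b-1}PF\Big|$$
is bounded by the right side of the lemma. By scaling, the absolute value of a monic polynomial of degree at most $b+k-2$ has integral at least $c\ell^{b+k-1}$ on any interval of length $\ell\le1$. Apply this to the longest interval. ∎

**Case (a).** With $v=e^{-2h}=(1-\zeta)/\zeta$, differentiation gives
$$\beta_s(h)=(-2)^s\,v\,E_{s-1}(-v)/(1+v)^s\qquad(s\ge2),$$
where $E_{s-1}$ is the Eulerian polynomial. It has integer coefficients, and its leading and constant coefficients are $1$. It therefore has no rational root in $(-1,0)$, and $\beta_s(h)\ne0$. Since $\kappa_s=\beta_s(h)p_s(x)$, Lemma 8 with $b=3$ proves the claim.

**Notation for cases (b) and (c).** Merge the entries of the two lists having $x>0$, and assume there is at least one. Give them signs $e_j=\pm1$ according to their list, and put $g_j=2h_j/\pi$. The partial fraction expansion of $\tanh$ gives
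$$\beta_s(h_j)=(-1)^{s-1}(s-1)!\,(2/\pi)^s\sum_{l\text{ odd}}(g_j+il)^{-s}\qquad(s\ge2).$$
For any polynomial $Q$ whose monomials have degrees in $[3,M]$, it follows that
$$\mathcal L(Q):=\sum_je_j\sum_{l\text{ odd}}Q\Big(\frac{x_j}{g_j+il}\Big)\quad\text{satisfies}\quad|\mathcal L(Q)|\le C\Delta\max_{|z|=1}|Q(z)|.\tag{3}$$
For an integer $D$ chosen below, put
$$\Omega(t)=\prod_j(1+t/x_j)^D,\qquad \nu=\deg\Omega\le2kD.$$

**Case (b).** We separate the contributions of the different strengths and then use Lemma 8.

*Step 1: near and far pairs.* Let $\Gamma=2\mathcal H/\pi$. For $g,g'\in\Gamma$ and odd $l$, put $\theta=(g+i)/(g'+il)$. Relative to $g$, call $(g',l)$ *far* if $|\theta|<\frac12$. Call it *near* if it is neither far nor equal to $(g,1)$.

A near $\theta$ is not a positive real number. Otherwise $g'+il=l(g+i)$ with $l\ge3$, and then $\theta\le\frac13$. There are finitely many near pairs. Hence there are $\phi\in(0,\pi/2)$ and $D$, depending only on $\mathcal H$, such that every near $\theta$ has $|\arg\theta|\ge2\phi$, and fewer than $D$ values of $l$ are near for each $g,g'$.

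For polynomials $f$, define
$$\|f\|=\sup_{y\in\mathbb C}\frac{|y|^{1/2}|f(y)|}{\Omega(|y|)},\qquad \Lambda_g(f)=\sum_{j:\,g_j=g}e_jx_j^qf(x_j),\qquad \mathcal N=\max_{g\in\Gamma}\max_{\|f\|\le1}|\Lambda_g(f)|,$$
where the integer $q\ge3$ will be chosen later. The norm is finite exactly when $\deg f<\nu$. Fix $g$ and $f$ attaining $\mathcal N$.

*Step 2: removing the near pairs.* Put $P_0(y)=\prod_{g_j=g}(1-y/x_j)$. Let $P$ be the product of $1-y/(\theta x_j)$ over all $j$ and all near pairs $(g_j,l)$. Pad $P$ with factors $1+y/x_j$ so that each $j$ contributes exactly $D$ factors to $PP_0$. Comparing factors gives
$$|PP_0(y)|\le A^\nu\Omega(|y|)\ \text{ for all }y,\qquad |PP_0(y)|\ge A^{-\nu}\Omega(|y|)\ \text{ if }\arg y=\pm\phi.$$

Write the partial fraction decomposition $f/(PP_0)=U/P_0+V/P$, and set $F=UP$. Then $\deg F<\nu$, $F=f$ at the zeros of $P_0$, and $F=0$ at the zeros of $P$.

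The sector $S=\{|\arg v|<\phi\}$ contains all zeros of $P_0$ and none of $P$. For real $y<0$, Cauchy's formula gives
$$\Big|\frac{U(y)}{P_0(y)}\Big|=\frac1{2\pi}\Big|\int_{\partial S}\frac{f(v)\,dv}{P(v)P_0(v)(y-v)}\Big|\le A^\nu\int_0^\infty\frac{t^{-1/2}\,dt}{t+|y|}=\pi A^\nu|y|^{-1/2}.$$
Increasing $A$, we obtain $|F(y)|\le A^\nu|y|^{-1/2}\Omega(|y|)$ for $y<0$. By Bernstein's growth inequality, a polynomial of degree less than $\nu$ that is bounded by $1$ on $[-t,-t/2]$ is bounded by $15^\nu$ on $|y|=t$. After another increase of $A$, this gives $\|F\|\le A^\nu$.

*Step 3: absorbing the far pairs.* Take $Q(z)=((g+i)z)^qF((g+i)z)$. Near pairs contribute zero to $\mathcal L(Q)$, so
$$\mathcal L(Q)=\Lambda_g(f)+\sum_{(g',l)\text{ far}}\theta^q\Lambda_{g'}(F(\theta\,\cdot)).$$
Since $\Omega$ is increasing, $\|F(\theta\,\cdot)\|\le|\theta|^{-1/2}\|F\|$ for far pairs. Also $\sum|\theta|^2\le A$. The last sum therefore has modulus at most $A^\nu2^{-q}\mathcal N$, with $A$ independent of $q$.

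Choose $q=O_{\mathcal H}(\nu)$ so that this is at most $\mathcal N/2$. If $M\ge q+\nu+k$, then (3) yields
$$\mathcal N\le C\,\Omega(1)\,\Delta.\tag{4}$$
This requires only $M=O_{\mathcal H}(k)$.

*Step 4: recovering power sums.* For $0\le s<k$, let $f_s$ be the remainder of $y^{\nu+s}$ modulo $\prod_j(y-x_j)^D$. As $x_j\le1$, both the quotient and the remainder have bounded coefficients. Hence
$$|f_s(y)|\le C\prod_j(|y|+x_j)^D\ \ (|y|\le1),\qquad |f_s(y)|\le C|y|^{\nu-1}\ \ (|y|\ge1).$$
Since $\Omega(t)/\Omega(1)\ge2^{-\nu}\prod_j(t+x_j)^D$, we get $\|f_s\|\le C/\Omega(1)$. By (4), for every $g\in\Gamma$,
$$\Big|\sum_{j:\,g_j=g}e_jx_j^{q+\nu+s}\Big|=|\Lambda_g(f_s)|\le C\Delta.$$
For each $g$, pad the two sublists with zeros to length $k$ and apply Lemma 8 with $b=q+\nu$. The lists are $C\Delta^{1/M}$-close. ∎

### A.4 Proof of Theorem 4, case (c)

Strengths can now be arbitrarily close, so we use several poles of each attribute. Let $K=2k$, let $\mathcal P$ be the first $3K$ odd primes, and set
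$$L=100+2H/\pi+\max\mathcal P,\qquad r=L^{-5},\qquad \rho=2Kr.$$
Let $D$ be the number of odd integers in $[-2L,2L]$. Then $L=O_H(K\log K)$ and $K\le\nu=O(KL)$. The constants in $L^{O(\cdot)}$ are absolute and do not depend on the integer $q\ge3$ chosen below.

*Step 1: clusters.* Put $b_j=1/x_j$ and $\omega_{j,l}=b_j(g_j+il)$. Link $j$ and $j'$ if
$$|\omega_{j,1}-\omega_{j',1}|\le r\max(b_j,b_{j'}).$$
Call the connected components *clusters*. Choose a representative of each cluster $I$, denoted by the subscript $I$. For $j\in I$, define real $\xi_j,\eta_j$ by $\xi_j+i\eta_j=x_I(\omega_{j,1}-\omega_{I,1})$. Summing along a chain of links gives $|\xi_j|,|\eta_j|\le\rho$, and
$$\omega_{j,l}=b_I(g_I+il+\xi_j+il\eta_j).\tag{5}$$

Set $\mathcal N_I=\max_{0\le s,t<K}|\sum_{j\in I}e_j\xi_j^s\eta_j^t|$. If $\varphi$ is holomorphic on the closed bidisc of radius $R_0\in[2\rho,1]$, then
$$\Big|\sum_{j\in I}e_j\varphi(\xi_j,\eta_j)\Big|\le(3/R_0)^{2K}\,\mathcal N_I\sup|\varphi|.\tag{6}$$
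To see this, replace $\varphi$ by its Newton interpolant on the grid $\{\xi_j\}\times\{\eta_j\}$. By Cauchy's formula, the divided difference of order $(s,t)$ has modulus at most $4(2/R_0)^{s+t}\sup|\varphi|$. The absolute coefficients of the corresponding basis polynomial sum to at most $(3/2)^{s+t}$. Summing over $s,t<K$ proves (6).

Fix a cluster $I$ maximizing $\mathcal N_Ix_I^q\Omega(x_I)$.

*Step 2: isolated poles.* Relative to $l\in\mathcal P$, call $(I',l')$ *far* if $|g_{I'}+il'|>2|g_I+il|$. Call it *near* if it is neither far nor $(I,l)$. Near pairs have $|l'|\le2L$. Call $l$ *good* if
$$|\omega_{j',l'}-\omega_{j,l}|>rb_I/2\quad\text{for all }j\in I,\text{ all near }(I',l'),\text{ and all }j'\in I'.\tag{7}$$

We claim that each $j'$ violates (7) for at most one prime. Taking imaginary parts in a violation gives $|l'b_{j'}/b_I-l|\le2L\rho$. Violations for distinct primes $l_1,l_2$ would give
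$$|l_1l_2'-l_2l_1'|\le8L^2\rho<1.$$
Hence $l_1'=vl_1$ for a positive odd integer $v$.

- If $v=1$, then $j'$ is linked to a member of $I$. The pair is $(I,l_1)$, which is not near.
- If $v\ge3$, then $b_{I'}\le0.35\,b_I$. The violation and (5) give $|\omega_{I',l_1'}|\ge0.99|\omega_{I,l_1}|$, so the pair is far.

This proves the claim. At least $2K$ primes are therefore good.

*Step 3: an isolating polynomial.* Fix a good $l$ and an integer $0\le d\le2K-2$. Let $P$ be the product of $1-\omega_{j',l'}z$ over all near $(I',l')$ and $j'\in I'$. Pad it with factors $1+b_{j'}z$, so that each $j'\notin I$ contributes $D$ factors and each $j'\in I$ contributes $D-1$. Every factor belonging to $j'$ has the form $1-\omega z$, where $b_{j'}\le|\omega|\le3Lb_{j'}$ and $\omega$ has the separation in (7).

Put $z_j=1/\omega_{j,l}$ for $j\in I$, so that $x_I/(2L)\le|z_j|\le x_I$. Let $\mathcal V$ be the union of the discs of radius $\tau x_I$ about these points, where $\tau=r/(32L^2)$. On the disc about $z_j$,
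$$|z|\ge x_I/(4L),\qquad |1/z-\omega_{j,l}|\le rb_I/4,\qquad |1/z-\omega_{I,l}|\le0.01\,b_I.$$
Every factor of $P$ thus satisfies $|1-\omega z|\ge r/(16L)$ on $\mathcal V$. Consequently
$$1+b_{j'}x_I\le1+4L(1+|1-\omega z|)\le L^{O(1)}|1-\omega z|.$$
Since $1+b_jx_I\le3$ for $j\in I$, it follows that $|P|\ge L^{-O(\nu)}\Omega(x_I)$ on $\mathcal V$.

Let $U$ be the Newton interpolant, at the points $z_j$, of
$$\psi(z)=\frac{\big(x_I(1/z-\omega_{I,l})\big)^d}{z^qP(z)}.$$
Cauchy's formula on $\partial\mathcal V$ bounds its divided difference of order $s$ by $K(\tau x_I)^{-s}\sup_{\mathcal V}|\psi|$. Hence
$$|U(z)|\le L^{O(K)}\prod_{j\in I}(1+b_j|z|)\,\sup_{\mathcal V}|\psi|.$$
The polynomial $Q=z^qPU$ has degree less than $q+\nu$. It vanishes on all near pairs, and $Q(z_j)=(\xi_j+il\eta_j)^d$. For all $z\in\mathbb C$,
$$|Q(z)|\le L^{O(\nu)}\big(1.02\,|\omega_{I,l}z|\big)^q\,\frac{\Omega(|z|)}{\Omega(x_I)}.\tag{8}$$

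*Step 4: absorbing the far pairs.* For a far pair $(I',l')$, apply (6) with $R_0=1/8$ to
$$\varphi(\xi,\eta)=Q\Big(\frac{x_{I'}}{g_{I'}+il'+\xi+il'\eta}\Big).$$
The argument of $Q$ has modulus at most $\frac43x_{I'}/|g_{I'}+il'|\le x_{I'}$. By (8) and the maximality of $I$, this pair contributes to $\mathcal L(Q)$ at most
$$L^{O(\nu)}\,\mathcal N_I\Big(1.36\,\frac{|g_I+il|}{|g_{I'}+il'|}\Big)^q.$$
The base is at most $\min(0.68,\,1.36L/|l'|)$. Summing over far pairs gives
$$\Big|\sum_{j\in I}e_j(\xi_j+il\eta_j)^d\Big|\le|\mathcal L(Q)|+L^{O(\nu)}0.68^q\,\mathcal N_I.$$

The sum on the left is a polynomial in $l$, with coefficients $\binom dti^t\sum_je_j\xi_j^{d-t}\eta_j^t$. Lagrange interpolation at $2K$ good primes recovers these coefficients with a loss of $L^{O(K)}$. If $M\ge q+\nu$, then (3) and (8) give
$$\mathcal N_I\le C\Delta\,\frac{\Omega(1)}{x_I^q\,\Omega(x_I)}+L^{O(\nu)}0.68^q\,\mathcal N_I.$$
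Choose $q=O(\nu\log L)$ to absorb the last term. This requires only $M=O_H(k^2\log^2(2k))$.

By maximality, $\mathcal N_Ix_I^q\Omega(x_I)\le C\Delta\,\Omega(1)$ now holds for every cluster. Since $\Omega(1)\le x_I^{-\nu}\Omega(x_I)$, every cluster satisfies
$$\mathcal N_I\le(\delta/x_I)^M,\qquad \delta=(C\Delta)^{1/M}.\tag{9}$$

*Step 5: matching.* Match the entries of clusters having $x_I\le\delta$ with appended zeros. Any other cluster has $|\sum_{j\in I}e_j|\le\mathcal N_I<1$, so it contains the same number $k'\le k$ of entries from each list.

The first $k'$ power sums of the two families $\xi_j+i\eta_j$ differ by at most $C\mathcal N_I$. By Newton's identities, so do the coefficients of the monic polynomials having these roots. Ostrowski's theorem states that two monic polynomials of degree $k'$, with roots in the unit disc and coefficients within $\varepsilon$, have roots that can be matched within $C\varepsilon^{1/k'}$. Here the matching distance is at most $C\mathcal N_I^{1/k}\le C\delta/x_I$.

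Finally, $x_j=x_I/(1+\eta_j)$ and $g_j=(g_I+\xi_j)/(1+\eta_j)$. The lists are therefore $C\delta$-close. ∎

### A.5 Proof of the upper bound in Theorem 5, and of Proposition 6

Let $\hat s^2$ be the empirical second moment of the radii. Consider the compact part of $\Theta(\mathcal H)$ on which $(2+2N^2B^2)^{-1/2}\le\sigma\le2$. Choose $\hat\theta$ in this set to minimize the largest discrepancy between its first $M$ moments and the empirical moments of $R/\hat s$. Output $T(\hat\theta)$.

We have $1\le\mathbb ER^2/\sigma^2\le1+N^2B^2$. By Chebyshev's inequality, $\hat s^2/\mathbb ER^2\in[\frac12,2]$ except with probability $C/n$. On this event, the true parameter rescaled by $1/\hat s$ is feasible, and it has the same value of $T$. Its first $M$ moments, and hence its first $M$ cumulants, differ from those of $\hat\theta$ by at most $CZ$, where
$$Z=\max_{s\le M}\sigma^{-s}\Big|\frac1n\sum_{t=1}^nR_t^s-\mathbb ER^s\Big|,\qquad \mathbb EZ\le Cn^{-1/2}.$$
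Theorem 4, applied after dividing all $x_j$ by $2B$, shows that the two lists are $CZ^{1/M}$-close. The identities
$$\mathbb ER=x_1+\sum_{j\ge2}x_j\tanh h_j,\qquad \operatorname{Var}R=\sigma^2+\sum_{j\ge2}x_j^2\operatorname{sech}^2h_j\tag{10}$$
then bound the errors in $x_1$ and $\sigma$ by $C(Z+Z^{1/M})$. By (1), the same bound holds for either target. Jensen's inequality proves the upper bound.

For Proposition 6, minimize over the restricted class. All $x_j$ with $j\ge2$ are then bounded below, so (9) gives $\mathcal N_I\le CZ$ for every cluster. Apply (6), with $R_0=L^{-2}$, to
$$x\tanh h,\qquad x^2\operatorname{sech}^2h,\qquad x,\dots,x^k,$$
viewed as functions of $(\xi,\eta)$. Together with (10), this bounds the errors in $x_1$, $1/\sigma$ and $p_1,\dots,p_k$ by $CZ$.

The function $\mathrm{Bal}$ is entire in $(x_1,1/\sigma,x_2,\dots,x_N)$ and symmetric in $x_2,\dots,x_N$. It is therefore an entire function of $(x_1,1/\sigma,p_1,\dots,p_k)$, and so is Lipschitz in these variables on bounded sets. Its error is at most $CZ$. ∎

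### A.6 Proof of the lower bound in Theorem 5, and of Proposition 7

**Two-point reduction.** For positive $y_j$, let $U=u+\sum_jy_ja_j$, with $u$ chosen so that $\mathbb EU=0$. For small $t>0$, the radius
$$R^{(t)}=1+tU+\sqrt{1-t^2\operatorname{Var}U}\;W$$
has admissible parameters. By (1),
$$\mathrm{Bal}=\Phi(1)+t\Phi'(1)u+O(t^2),\qquad \mathrm{Worst}=\Phi(1)+t\Phi'(1)\Big(u-\sum_jy_j\Big)+O(t^2).\tag{11}$$

Suppose that $U$ and $\tilde U$ have equal cumulants of orders $3,\dots,J-1$, but different linear coefficients in (11) for the chosen target. Let $f_t,\tilde f_t$ be the densities of the two radii. For small $|t|$ and $s\le J$, both satisfy
$$|\partial_t^sf_t(z)|\le Ce^{-0.4z^2},\qquad f_t(z)\ge ce^{-0.6z^2}.$$
For fixed $\omega$ and small $t$, the Fourier transform of $f_t$ is
$$\exp\Big(i\omega-\frac{\omega^2}2+\sum_{s\ge3}\kappa_s(U)\frac{(it\omega)^s}{s!}\Big).$$
Hence the $t$-derivatives of $f_t$ and $\tilde f_t$ agree at $t=0$ through order $J-1$. Taylor's theorem gives $\chi^2(f_t\|\tilde f_t)\le Ct^{2J}$.

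Take $t=cn^{-1/(2J)}$. The two sample laws are within total variation distance $\frac12$, while the targets differ by at least $ct$. Le Cam's two-point inequality gives the lower bound $cn^{-1/(2J)}$.

It remains to construct $U$ and $\tilde U$. For independent attributes, the linear coefficient in (11) is $-\Phi'(1)\sum_jy_j\beta_*(h_j)$. Here $\beta_*=\tanh$ for $\mathrm{Bal}$, and $\beta_*=1+\tanh$ for $\mathrm{Worst}$.

**Cases (a) and (b).** Give all attributes the same $h>0$. The map $y\mapsto(p_1,p_3,\dots,p_{k+1})$ has a generalized Vandermonde Jacobian, which is nonsingular at distinct positive coordinates. We can therefore change $p_1$ while fixing the other outputs. This gives $J=k+2$.

**Case (c).** Consider the map
$$(y,h)\longmapsto\Big(\sum_jy_j\beta_*(h_j),\ \kappa_3,\dots,\kappa_{2k+1}\Big),$$
and write $\beta_1=\beta_*$ in this paragraph. The Jacobian minor for orders $s<s'$ and attribute $j$ is
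$$y_j^{s+s'-1}\big(s\beta_s\beta_{s'}'-s'\beta_{s'}\beta_s'\big)(h_j).$$
The analytic function in parentheses is not identically zero. Indeed, as $h\to\infty$, the ratio $\beta_s'/\beta_s$ tends to $-2$ for $s\ge2$, and to $0$ for $s=1$.

Expand the full determinant in these minors. Assign the pairs $(1,3),(4,5),\dots,(2k,2k+1)$ to successive attributes. This assignment produces a monomial in $y$ that no other assignment produces, because each pair uniquely minimizes the sum among the remaining orders. The determinant is therefore nonzero at some point with $y_j>0$ and $0<h_j<H$. The inverse function theorem gives the required pair, with $J=2k+2$.

**Bayes-optimal realization.** Given any of these parameters, define $c_j,\lambda,m_j$ as in Theorem 3. As $t\to0$, we have $m_1\to1$, while $c_j\to\tanh h_j>0$ and $m_j\to0$ for $j\ge2$. Take scalar features with
$$\Sigma=\sigma^2I,\qquad \mu_j=\sigma\sqrt{m_j},\qquad w_j=c_j\sqrt{m_j}/\lambda.$$
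Then $\mathbf w$ is a unit vector satisfying the Lagrange condition, and its $\ell_2$ radius has the prescribed law. Also $\mathbf w\to(1,0,\dots,0)$.

On the unit sphere, training accuracy converges in $C^2$ to $\Phi(w_1)$, whose unique maximum is nondegenerate and lies at that point. For small $t$, a fixed neighborhood of the point therefore contains exactly one stationary point, which is the global maximum. Thus $\mathbf w$ is Bayes-optimal among linear classifiers.

**Dependent attributes.** Take $y_j=2^{j-2}$, so that $U$ has $2^k$ distinct atoms under the given product law. Shift every atom by a small $\tau\ne0$. Since the Vandermonde matrix is invertible, we can adjust the weights to preserve the moments of orders $0,\dots,2^k-1$. For small $\tau$, the new weights lie in the prescribed neighborhood.

The resulting $\tilde U$ is centered and has $\tilde u=u+\tau$, so both linear coefficients in (11) change. The reduction applies with $J=2^k$, which proves Proposition 7. ∎
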